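# Greedy Packing of Matroid Bases in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A greedy packing of a matroid is built by putting each element into the first of a sequence of independent sets that can take it. Karger used greedy packings to shrink a matroid before searching it for disjoint bases. We ask how many bases the greedy packing finds by itself. In a bad order it may find only one. We show that if a matroid of rank $r$ has $k$ disjoint bases, then a uniformly random order yields $k-O(\sqrt{k\log r})$ of them with high probability in $r$. This is almost all of them once $k\gg\log r$. For $k\ge \ln r$, the error term is the best possible for this algorithm.

The same packing describes the rest of the matroid. The number of its sets that span an element of strength $\rho$ is $\rho\pm O(\sqrt{\rho\log r}+\log r)$. Its first $k+O(\sqrt{k\log r}+\log r)$ sets contain $k$ disjoint bases, where the known bound for an arbitrary order is $k(1+\ln r)$.

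We derive two randomized algorithms for matroids on $m$ elements. The first estimates the fractional packing and covering numbers of a capacitated matroid to within $1\pm\epsilon$ using $\tilde O(m+r/\epsilon^2)$ independence queries, improving on $\tilde O(m+r/\epsilon^3)$. The second finds a maximum packing of an uncapacitated matroid using an expected $O(m\log r)+\tilde O(r^9)$ queries. This is nearly linear when $m$ exceeds a fixed power of the rank.

## 1 Introduction

A greedy algorithm is usually judged by the worst order in which it might see its input. But the order is often ours to choose, and shuffling is cheap. When a greedy algorithm fails, it is therefore worth asking whether the fault lies with the greedy rule or only with the order.

We ask this about *basis packing*, the problem of finding many pairwise disjoint bases in a matroid. Karger [Kar98] brought two tools to this problem. Random sampling reduces the number of bases, and greedy packing reduces the number of elements. Both only prepare the input, and the bases themselves are found by augmenting paths. Later algorithms are much faster, but they too work by exchanging elements among the sets they have built.

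We show that when there are many bases, almost all of them can be found with no exchanges. It is enough to build the greedy packing in a random order.

### 1.1 Greedy Packings

A *greedy packing* is a sequence of independent sets $B_1,B_2,\ldots$, which we call *layers*. Each element in turn joins the first layer that does not span it. Our subject is the algorithm of Figure 1.

```
Random-Packing(M)
  start with empty layers B_1, B_2, ...
  for each element x of M, in uniformly random order
      add x to the first layer that does not span it
```
*Figure 1: Random-Packing*

The order matters a great deal. The complete graph on $n$ vertices has $\lfloor n/2\rfloor$ disjoint spanning trees. If the edges at one vertex come first, they all join $B_1$, and no other layer is a spanning tree. What holds in every order is weaker: if a matroid of rank $r$ has $k$ disjoint bases, then the first $k(1+\ln r)$ layers contain $k$ disjoint bases among their elements [Kar98, Lemma 5.2].

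### 1.2 Results

In a random order, each of the following holds with high probability in $r$.

- If the matroid has $k$ disjoint bases, then at least $k-O(\sqrt{k\log r})$ layers are bases (Theorem 3.1).
- If the matroid is a union of $k$ independent sets, then at most $k+O(\sqrt{k\log r}+\log r)$ layers are used (Theorem 3.2).
- Every element $x$ is spanned by $\rho(x)\pm O(\sqrt{\rho(x)\log r}+\log r)$ layers, where $\rho(x)$ is its strength (Theorem 4.1).
- The first $k+O(\sqrt{k\log r}+\log r)$ layers contain a largest union of $k$ independent sets (Theorem 4.2).

Theorem 3.4 shows that the square-root terms cannot be improved. The first statement gives no information when $k$ is below a constant multiple of $\log r$.

These facts lead to faster algorithms. The table counts independence queries for a matroid with $m$ elements and packing number $k$. The best earlier bounds we know are due to Quanrud [Qua24].

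| Problem | [Qua24] | This paper |
|---|---|---|
| Find $k-O(\sqrt{k\log r})$ disjoint bases | $\tilde O(m+kr\min\{\sqrt k,r\})$ | $O(m\log r)$ |
| Estimate the fractional packing or covering number to within $1\pm\epsilon$, with real capacities | $\tilde O(m+r/\epsilon^3)$ | $\tilde O(m+r/\epsilon^2)$ |
| Find $k$ disjoint bases | $\tilde O(m+\min\{kr^2,(kr)^{3/2}\})$ | $O(m\log r)+\tilde O(\sqrt k\,r^5)$ |

Our first two algorithms are Monte Carlo. The third is always correct, and its bound is an expectation. Quanrud's first and third algorithms are deterministic, and his second also returns a dual solution, while ours returns only estimates.

The third bound is an improvement only when $k$ exceeds about $r^6$. Its interest is that it never exceeds $O(m\log r)+\tilde O(r^9)$. Karger obtained *approximations* whose cost is a linear term plus a term depending essentially on the rank and the accuracy. We obtain a bound of nearly that form for the exact problem.

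### 1.3 Related Work

The closest earlier argument is due to Janson and Sorkin [JS19, Theorem 3.1], who study successive minimum spanning trees of the complete graph. With edges drawn *with replacement*, they bound the cost of the first $k$ trees by coupling the forest sizes to balls thrown into bins. Our Lemma 2.2 is a form of this comparison that is two-sided, holds in any matroid, and lets the arrival rates depend on the past. We prove it with an exponential potential, a standard tool for balls and bins [PTW15].

A packing may use each element only once, and it may need every element. So we must draw without replacement until the matroid is exhausted. To control the elements not yet drawn, we use the construction in the appendix of [Kar98], restated as Lemma 3.3. A sampling theorem for coverings appears in [Qua24].

Chandrasekaran, Chekuri and Zhu [CCZ25] study online basis packing. They note, using [CCV09], that filling one basis at a time is $O(\log r)$-competitive in random order. Random-Packing is also an online algorithm, and its ratio tends to 1 as $k/\log r$ grows.

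Greedy packings of forests were used as sparse certificates by Nagamochi and Ibaraki [NI92]. They differ from the greedy tree and base packings of [Tho07, AK25], which repeatedly choose a least loaded basis and reuse elements. For graphs, exact tree packing in almost-linear time has recently been announced [Pre26], so our algorithmic claims concern general matroids.

### 1.4 Preliminaries and Definitions

Throughout, $M$ is a loopless matroid with $m$ elements and rank $r$, and we also write $M$ for its ground set. We measure algorithms by the number of independence queries, and in such bounds we assume $r\ge2$. The notation $\tilde O$ hides polylogarithmic factors.

We write $M|D$ for the restriction to $D$. For closed $D$, we write $M/D$ for the contraction, a loopless matroid on $M-D$. The random set $M(p)$ contains each element independently with probability $p$.

For $S\subseteq M$, let $P(S)$ be the largest number of disjoint bases of $M$ inside $S$. Let $\chi(S)$ be the least number of independent sets that cover $S$.

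**Theorem 1.1 (Edmonds [Edm65a, Edm65b]).** *$P(S)\ge k$ if and only if $|S-F|\ge k(r-\operatorname{rk}F)$ for every closed set $F$. Also, $\chi(S)\le k$ if and only if $|S\cap F|\le k\operatorname{rk}F$ for every closed set $F$.*

Give each element a capacity $u_x>0$, equal to 1 unless we say otherwise. We use the *principal sequence* of $M$.

**Theorem 1.2 (see [Fuj09]).** *There are closed sets $\emptyset=D_0\subset D_1\subset\cdots\subset D_\ell=M$ and numbers $\rho_1>\cdots>\rho_\ell>0$ such that, for each $i$,*

$$u(D_i-F)\ge\rho_i(\operatorname{rk}D_i-\operatorname{rk}F)\quad\text{for all }F\subseteq D_i,\tag{1}$$

$$u(X)\le\rho_i\operatorname{rk}_{M/D_{i-1}}X\quad\text{for all }X\subseteq M-D_{i-1}.\tag{2}$$

Note that $\ell\le r$. The *strength* of $x\in D_i-D_{i-1}$ is $\rho(x)=\rho_i$. The least strength is the density of a sparsest quotient, or *fractional packing number*. The greatest is the *fractional covering number*.

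Our probability bounds have a parameter $L\ge1$. Taking $L$ to be a large multiple of $\ln r$ makes them hold with high probability in $r$. All hidden constants are absolute.

## 2 Layers and Columns

We first set up a way to follow a greedy packing as it grows. In this section an element may arrive more than once, and repeats are treated as parallel copies.

### 2.1 Heights

Let $F_0=M$, and let $F_j$ be the closure of $B_j$. Every element of $B_{j+1}$ was spanned by $B_j$ when it arrived, so $F_0\supseteq F_1\supseteq\cdots$. The *height* $h(x)$ is the largest $j$ with $x\in F_j$. An arriving element $x$ joins layer $h(x)+1$.

As Karger observed, the height can be found by binary search. Layers of equal size have equal closures, so there are at most $r+1$ closed sets to search. A greedy packing therefore costs $O(m\log r)$ queries.

**Lemma 2.1.** *The following hold for every sequence of arrivals.*

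*(a) Deleting arrivals does not increase any height.*

*(b) Let $D$ be closed. The height of $x\notin D$ is at most its height in the greedy packing of $M/D$ built from the arrivals outside $D$.*

*(c) If the sequence is cut into two parts, it uses no more layers than the two parts use in total when packed separately.*

*Proof.* The arrival of $x$ acts on the chain $(F_j)$ by the following rule, applied to all $j\ge1$ at once: if $x\in F_{j-1}$, replace $F_j$ by the closure of $F_j\cup\{x\}$. The rule makes sense for any decreasing chain of closed sets, and it only enlarges them. If two chains satisfy $F_j\subseteq G_j$ for all $j$, they still do after the rule is applied to both. This proves (a).

For (b), compare with the chain that starts at $G_j=D$ for all $j\ge1$. Arrivals in $D$ do not change it, and the other arrivals build the greedy packing of $M/D$.

For (c), suppose the first part uses $a$ layers. From that point on, compare with the chain that has $G_j=M$ for $j\le a$ and $G_j=\emptyset$ for $j>a$. It evolves as the greedy packing of the second part, shifted up by $a$ layers. □

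Draw the layers as the rows of a diagram, with $|B_j|$ cells in row $j$. For $1\le i\le r$, column $i$ has height

$$a_i=|\{j\ge1:|B_j|\ge i\}|.$$

Thus $a_1$ is the number of nonempty layers, $a_r$ is the number of layers that are bases, and

$$\operatorname{rk}F_j=|\{i:a_i\ge j\}|\qquad(j\ge0).\tag{3}$$

The arrival of $x$ raises one column from height $h(x)$ to height $h(x)+1$.

### 2.2 The Growth of the Columns

We use two arrival processes in continuous time. In each, $w_x(s)$ denotes the rate at which $x$ arrives at time $s$, given the past.

- *Without replacement.* Each element arrives once, at an independent exponential time of mean 1. The order is uniformly random. Here $w_x(s)$ is 1 until $x$ arrives and 0 afterwards.
- *With replacement.* Element $x$ arrives at the points of an independent Poisson process of rate $w_x(s)=u_x$.

In terms of the rates and the chain at time $s$, define

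$$\alpha(s)=\min_{j:F_j\ne M}\frac{w(M-F_j)}{r-\operatorname{rk}F_j},\qquad \beta(s)=\max_{j:F_j\ne\emptyset}\frac{w(F_j)}{\operatorname{rk}F_j}.$$

The short columns grow at an average rate of at least $\alpha$, and the tall ones at an average rate of at most $\beta$. The next lemma turns these averages into bounds on the shortest and tallest columns.

**Lemma 2.2.** *Fix $\theta>0$ and a time $T$. In either process, each of the inequalities*

$$\theta\,a_r(T)\ge(1-e^{-\theta})\int_0^T\alpha(s)\,ds-L,\tag{4}$$

$$\theta\,a_1(T)\le(e^{\theta}-1)\int_0^T\beta(s)\,ds+L\tag{5}$$

*fails with probability at most $re^{-L}$. Without replacement we may take $T=\infty$.*

*Proof.* Let $\Phi=\sum_ie^{-\theta a_i}$. Put $c_j=e^{-\theta(j-1)}-e^{-\theta j}>0$, so that $e^{-\theta h}=\sum_{j>h}c_j$. By (3),

$$\sum_xw_xe^{-\theta h(x)}=\sum_{j\ge1}c_j\,w(M-F_j)\ge\alpha\sum_{j\ge1}c_j(r-\operatorname{rk}F_j)=\alpha\Phi.$$

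The arrival of $x$ lowers $\Phi$ by $(1-e^{-\theta})e^{-\theta h(x)}$. Given the past, $\Phi$ therefore falls at an expected rate of at least $(1-e^{-\theta})\alpha\Phi$. It follows that

$$Y(T)=\Phi(T)\exp\Big((1-e^{-\theta})\int_0^T\alpha(s)\,ds\Big)$$

is a nonnegative supermartingale with $Y(0)=r$. (To justify this, stop after $N$ arrivals and let $N\to\infty$ using Fatou's lemma. The same lemma allows $T=\infty$.) By Markov's inequality, $Y(T)\le e^L$ except with probability $re^{-L}$. Since $\Phi\ge e^{-\theta a_r}$, this gives (4).

Now let $\Psi=\sum_ie^{\theta a_i}$. Write $e^{\theta h}=\sum_{j=0}^hc'_j$, where every $c'_j$ is positive. Then

$$\sum_xw_xe^{\theta h(x)}=\sum_{j\ge0}c'_j\,w(F_j)\le\beta\sum_{j\ge0}c'_j\operatorname{rk}F_j=\beta\Psi.$$

The arrival of $x$ raises $\Psi$ by $(e^\theta-1)e^{\theta h(x)}$. So $\Psi(T)\exp(-(e^\theta-1)\int_0^T\beta)$ is a nonnegative supermartingale that starts at $r$. Markov's inequality and $\Psi\ge e^{\theta a_1}$ give (5). □

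## 3 Packing in Random Order

We can now state the main theorem and its counterpart for coverings.

**Theorem 3.1.** *Suppose $M$ has $k$ disjoint bases. With probability at least $1-2re^{-L}$, at least $k-\sqrt{18kL}$ of the layers built by Random-Packing are bases.*

**Theorem 3.2.** *Suppose $M$ is a union of $k$ independent sets. With probability at least $1-3re^{-L}$, Random-Packing uses at most $k+O(\sqrt{kL}+L)$ layers.*

We use the process without replacement. Let $R_s$ be the set of elements that have not arrived by time $s$. The difficulty is that $R_s$ and the layers are correlated: the layers may be waiting for elements from a quotient that has been nearly used up. We avoid studying this correlation by using bounds that hold for all closed sets at once. By Theorem 1.1,

$$\alpha(s)\ge P(R_s),\qquad\beta(s)\le\chi(R_s).$$

Taken by itself, $R_s$ is just the sample $M(e^{-s})$. Its packing number should be at least about $ke^{-s}$, with an error of order $\sqrt{ke^{-s}L}$. The main term integrates to $k$ and the error to $O(\sqrt{kL})$. We now make this precise.

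### 3.1 The Elements That Remain

**Lemma 3.3 (after [Kar98, Theorem A.7]).** *Let $X_1,\ldots,X_r$ be independent binomial variables with $n$ trials and success probability $p$.*

*(a) If $P(M)\ge n$, then $P(M(p))$ stochastically dominates $\min_iX_i$. Hence for $\lambda\ge0$,*
$$E\big[e^{\lambda(np-P(M(p)))}\big]\le re^{np\lambda^2/2}.$$

*(b) If $\chi(M)\le n$, then $\chi(M(p))$ is stochastically dominated by $\max_iX_i$. Hence for $0\le\lambda\le1$,*
$$E\big[e^{\lambda(\chi(M(p))-np)}\big]\le re^{np\lambda^2}.$$

*Proof.* For (a), we reveal the sample in $n$ disjoint bases, one basis at a time. We maintain $r$ counters, initially zero, and a partition of the sampled elements seen so far into independent sets $I_1,I_2,\ldots$. The invariant is that $|I_j|=n_j$, where $n_j$ is the number of counters that are at least $j$. In particular $n_0=r$.

Let $A_1$ be the next basis. Suppose we have a subset $A_j\subseteq A_1$ of size $n_{j-1}$. By the augmentation axiom, there is a set $E_j\subseteq A_j$ of size $n_{j-1}-n_j$ such that $I_j\cup E_j$ is independent. Put $A_{j+1}=A_j-E_j$, which has size $n_j$, and continue. The sets $E_j$ partition $A_1$, and $|E_j|$ is the number of counters equal to $j-1$. Match the elements of $E_j$ to those counters.

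Now reveal the sample in $A_1$. Add each sampled element of $E_j$ to $I_j$ and increment its counter. This preserves the invariant. Whatever happened before, each counter is incremented independently with probability $p$. So the final counters are distributed as $X_1,\ldots,X_r$. Exactly $\min_iX_i$ of the sets $I_j$ are bases, and exactly $\max_iX_i$ are nonempty.

For (b), partition $M$ into $n$ independent sets, and extend each to a basis using new parallel copies of elements. Run the same construction and then delete the copies.

To obtain the moment bounds, bound the largest of $r$ exponentials by their sum, and use $E[e^{\lambda X_i}]\le\exp(np(e^\lambda-1))$, which holds for all real $\lambda$. □

### 3.2 Proof of Theorem 3.1

We may assume $k>18L$. Let

$$A=\int_0^\infty P(R_s)\,ds,\qquad Z_s=ke^{-s}-P(R_s).$$

Let $\mu$ be the probability measure on $[0,\infty)$ with density $\frac12e^{-s/2}$. Then

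$$k-A=\int_0^\infty Z_s\,ds=\int2e^{s/2}Z_s\,d\mu(s).$$

For $\lambda>0$, Jensen's inequality and Lemma 3.3(a) give

$$E\big[e^{\lambda(k-A)}\big]\le\int E\big[\exp(2\lambda e^{s/2}Z_s)\big]\,d\mu(s)\le re^{2k\lambda^2}.$$

Take $\lambda=\sqrt{L/(2k)}$. By Markov's inequality, $A\ge k-\sqrt{8kL}$ except with probability $re^{L-2L}=re^{-L}$.

Next apply (4) with $T=\infty$ and $\theta=\sqrt{2L/k}<1$. We have $\int\alpha\ge A$ and $(1-e^{-\theta})/\theta\ge1-\theta/2$. So, except with total probability $2re^{-L}$,

$$a_r\ge\Big(1-\frac\theta2\Big)\big(k-\sqrt{8kL}\big)-\frac L\theta\ge k-\sqrt{8kL}-\frac{\theta k}2-\frac L\theta=k-\sqrt{18kL}.\qquad\square$$

### 3.3 Proof of Theorem 3.2

The covering number of a very small sample is not well concentrated, so we treat the last arrivals separately. If $k<2L$, replace $k$ by $\lceil2L\rceil$, which changes the claimed bound by $O(L)$. Put $\eta=L/k\le1/2$ and $T=\ln(1/\eta)$.

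First consider the arrivals up to time $T$. Let $A=\int_0^T\chi(R_s)\,ds$. Put $Z_s=\chi(R_s)-ke^{-s}$ for $s\le T$, and $Z_s=0$ afterwards. Then $A-k\le\int2e^{s/2}Z_s\,d\mu(s)$. Take $\lambda=\sqrt\eta/2$, so that $2\lambda e^{s/2}\le1$ for $s\le T$. Jensen's inequality and Lemma 3.3(b) give

$$E\big[e^{\lambda(A-k)}\big]\le re^{4k\lambda^2}=re^L.$$

Hence $A\le k+4\sqrt{kL}$ except with probability $re^{-L}$. Apply (5) with $\theta=\sqrt\eta$, using $\int_0^T\beta\le A$ and $(e^\theta-1)/\theta\le1+\theta$. Except with a further probability $re^{-L}$,

$$a_1(T)\le(1+\theta)\big(k+4\sqrt{kL}\big)+L/\theta=k+6\sqrt{kL}+4L.$$

The arrivals after time $T$ form a sample $M(\eta)$ in uniformly random order. As a sequence, they have the same distribution as the arrivals *before* time $T'=-\ln(1-\eta)\le2\eta$. Apply (5) at time $T'$ with $\theta=1$ and $\beta\le k$. Except with probability $re^{-L}$, the late arrivals packed alone use at most $2(e-1)L+L\le5L$ layers.

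By Lemma 2.1(c), the whole sequence uses at most $k+6\sqrt{kL}+9L$ layers. □

### 3.4 The Error Term Is Needed

**Theorem 3.4.** *For every sufficiently large even $r$ and every integer $k\ge\ln r$, there is a matroid of rank $r$ that is a disjoint union of $k$ bases and has the following property. With probability at least $1-e^{-\sqrt r/2}$, Random-Packing finds at most $k-\Omega(\sqrt{k\log r})$ bases and uses at least $k+\Omega(\sqrt{k\log r})$ layers.*

*Proof.* Let $N$ be the matroid of rank 2 with $k$ red and $k$ blue elements, in which a pair is independent unless both its elements are red. It is a disjoint union of $k$ red-blue bases.

Suppose that at least $k/2+z$ of the first $k$ arrivals are blue, so that blue leads red by at least $2z$. All layers of size one have the same closure, so at most one of them is blue. Hence at least $z-1/2$ layers consist of two blue elements. Every basis needs a blue element, so the final packing has at most $k-z+1/2$ bases. No layer holds two red elements, so it has at least $k+z-1/2$ layers.

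The probability that exactly $g$ of the first $k$ arrivals are blue is $\binom kg^2/\binom{2k}k$. Let $\sqrt k\le z\le k/8$. By Stirling's formula, this probability is $\Omega(k^{-1/2})e^{-O(z^2/k)}$ for each $g$ between $k/2+z$ and $k/2+2z$. So the event above has probability at least $e^{-Cz^2/k}$, for an absolute constant $C$. Take $z=c\sqrt{k\ln r}$, where the constant $c\le1/8$ satisfies $Cc^2\le1/2$. For large $r$ this $z$ is in the required range, and the probability is at least $r^{-1/2}$.

Let $M$ be the direct sum of $r/2$ copies of $N$. Random-Packing acts on the copies independently. The number of bases it finds is the minimum over the copies, and the number of layers is the maximum. The event occurs in some copy except with probability $(1-r^{-1/2})^{r/2}\le e^{-\sqrt r/2}$. □

## 4 Strengths and Sparsification

Theorems 3.1 and 3.2 concern the sparsest and densest parts of a matroid. Lemma 2.1 lets us apply them to every part in between.

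### 4.1 Heights Estimate Strengths

**Theorem 4.1.** *With probability at least $1-5r^2e^{-L}$, at the end of Random-Packing every element $x$ satisfies*
$$|h(x)-\rho(x)|=O\big(\sqrt{\rho(x)L}+L\big).$$

*Proof.* Fix $i$ and consider the elements $x\in D_i-D_{i-1}$. By (1) and Theorem 1.1, $M|D_i$ has $\lfloor\rho_i\rfloor$ disjoint bases. By Lemma 2.1(a), $h(x)$ is at least the number of bases found when $D_i$ is packed alone. Theorem 3.1 gives the lower bound.

By (2) and Theorem 1.1, $M/D_{i-1}$ is a union of $\lceil\rho_i\rceil$ independent sets. By Lemma 2.1(b), $h(x)$ is at most the number of layers used when $M/D_{i-1}$ is packed. Theorem 3.2 gives the upper bound.

Both induced orders are uniformly random, and there are at most $r$ values of $i$. □

### 4.2 A Smaller Certificate

We next show that a random order removes the factor $1+\ln r$ from Karger's sparsification lemma, at the price of an additive term.

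**Theorem 4.2.** *For every integer $k\ge1$ there is a $t=k+O(\sqrt{kL}+L)$ such that, with probability at least $1-5r^2e^{-L}$, the first $t$ layers of Random-Packing contain a largest union of $k$ independent sets of $M$. In particular, if $P(M)\ge k$, they contain $k$ disjoint bases.*

*Proof.* Generate the order by independent uniform arrival times in $[0,1]$. Let $k'=k+\sqrt{2kL}+2L+1$. By the Chernoff bound, a binomial variable with mean at least $k'-1$ is less than $k$ with probability at most $e^{-L}$. Let

$$N_i=(M|D_i)/D_{i-1},\qquad p_i=\min\{1,k'/\rho_i\},$$

and let $S_i$ be the set of elements of $N_i$ that arrive by time $p_i$.

We first show that $S_i$ lies in the first $t$ layers. The matroid $M/D_{i-1}$ is a union of $\lceil\rho_i\rceil$ independent sets, and $\lceil\rho_i\rceil p_i\le k'+1$. By Lemma 3.3(b) and the Chernoff bound, its elements that arrive by time $p_i$ can be covered by $k+O(\sqrt{kL}+L)$ of its independent sets, except with probability $re^{-L}$. Given which elements these are, their order is uniform. By Theorem 3.2, their greedy packing in $M/D_{i-1}$ has at most $t=k+O(\sqrt{kL}+L)$ layers, except with probability $3re^{-L}$. By Lemma 2.1(b), each element of $S_i$ then has height less than $t$ in $M$ when it arrives.

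We next find $k$ disjoint independent sets of $N_i$ inside $S_i$. By (1) and (2), $N_i$ has $\lfloor\rho_i\rfloor$ disjoint bases and is a union of $\lceil\rho_i\rceil$ independent sets. There are three cases.

- If $\rho_i<k$, then $S_i$ is all of $N_i$, and we partition it into $k$ independent sets.
- If $k\le\rho_i\le k'$, then $S_i$ is again all of $N_i$, and we take $k$ disjoint bases.
- If $\rho_i>k'$, then $\lfloor\rho_i\rfloor p_i\ge k'-1$. By Lemma 3.3(a), $S_i$ contains $k$ disjoint bases of $N_i$, except with probability $re^{-L}$.

A union of independent sets, one from each $N_i$, is independent in $M$. We thus obtain $k$ disjoint independent sets of total size $k\operatorname{rk}D+|M-D|$, where $D=\{x:\rho(x)\ge k\}$. No union of $k$ independent sets can be larger. □

The matroid of Theorem 3.4 needs all its elements to form $k$ bases, and all its strengths equal $k$. So the square-root terms are needed in Theorems 4.1 and 4.2 as well.

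### 4.3 Capacitated Matroids

Suppose now that the capacities are arbitrary positive reals and that we want to estimate the strengths. Run the process with replacement, but store only the first $t$ layers. Let $\tau(x)$ be the time at which $B_t$ first spans $x$. Our estimate of $\rho(x)$ is $t/\tau(x)$. No sampling rate has to be guessed.

**Theorem 4.3.** *Let $0<\epsilon<1$ and $t=\lceil4L/\epsilon^2\rceil$. With probability at least $1-2r^2e^{-L}$, every element $x$ satisfies*
$$(1-\epsilon)t\le\rho(x)\tau(x)\le(1+\epsilon)t.$$
*The least and greatest values of $\tau$ can be found with $O(m+rt\log t)$ queries. All of its values can be found with a further $O(m\log r)$ queries.*

*Proof.* Fix $i$ and consider $x\in D_i-D_{i-1}$. In the process on $M|D_i$ we have $\alpha\ge\rho_i$, by (1). Apply (4) with $T=(1+\epsilon)t/\rho_i$ and $\theta=\ln(1+\epsilon)$. The number $a$ of bases at time $T$ satisfies

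$$\theta a\ge\epsilon t-L\ge(\epsilon-\epsilon^2/4)t\ge\theta t.$$

By Lemma 2.1(a), $\tau(x)\le T$.

In the process on $M/D_{i-1}$ we have $\beta\le\rho_i$, by (2). Apply (5) with $T=(1-\epsilon)t/\rho_i$ and $\theta=-\ln(1-\epsilon)$. The number $a'$ of nonempty layers at time $T$ satisfies

$$\theta a'\le\epsilon t+L\le(\epsilon+\epsilon^2/4)t<\theta t.$$

By Lemma 2.1(b), $\tau(x)>T$. A union bound over $i$ proves the first claim.

To run the process, test each arrival against $B_t$. If $B_t$ spans it, ignore this arrival and all later arrivals of the same element, since they cannot affect the first $t$ layers. This happens at most $m$ times. Otherwise place it by binary search, using $O(\log t)$ queries. This happens at most $rt$ times.

The least value of $\tau$ is the time at which $B_t$ becomes nonempty, and the greatest is the time at which it becomes a basis. Any other value can be found by binary search over the prefixes of $B_t$, taken in order of arrival. □

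**Corollary 4.4.** *The fractional packing and covering numbers of a capacitated matroid can be estimated to within $1\pm\epsilon$, with high probability in $m$, using $O(m+r\epsilon^{-2}\log m\,\log(\epsilon^{-1}\log m))$ queries.*

## 5 Greedy Packings of Bases

We return to unit capacities and turn the output of Random-Packing into a maximum packing.

**Theorem 5.1.** *A maximum packing of $k=P(M)$ disjoint bases can be found by an algorithm that is always correct and whose expected number of queries is*
$$O\big(m\log r+\sqrt k\,r^5\log^3(kr)\big).$$
*This is $O(m\log r+r^9\log^6r)$.*

When $k$ is large, only about $\sqrt k$ bases are missing, and few of the bases already found should have to change. We need to identify those few while looking at most bases only once. We do so with a second greedy packing, whose items are whole bases.

### 5.1 When Bases Imply a Basis

A closed set $F$ is *tight* for a basis $B$ if $|B\cap F|=\operatorname{rk}F$. In that case $B$ has exactly $r-\operatorname{rk}F$ elements outside $F$, and otherwise it has more.

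**Definition 5.2.** A nonempty family $\mathcal G$ of bases *implies* a basis $B$ if every closed set that is tight for all members of $\mathcal G$ is tight for $B$. The empty family implies nothing.

Implication will play the part that spanning plays for elements. Although it involves all closed sets, it is cheap to test.

**Lemma 5.3.** *Suppose a family is built by adding bases one at a time, each not implied by the earlier ones. Then it has at most $r^2$ members. If we spend $r^2$ queries on each member when it is added, we can test whether the family implies a given basis with $O(r\log r)$ queries.*

*Proof.* We use the familiar representation of a lattice of sets by a digraph. Let $A$ be the first member of the family. The closed sets tight for $A$ are exactly the sets $\operatorname{cl}X$ with $X\subseteq A$. For an element $x$, let $S(x)$ be the minimal subset of $A$ that spans $x$. Then $x\in\operatorname{cl}X$ if and only if $S(x)\subseteq X$. We can find $S(x)$ with $r$ queries.

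Let $B$ be any basis. Each $Y\subseteq B$ is independent and is spanned by $\bigcup_{x\in Y}S(x)$, so this union has at least $|Y|$ elements. By Hall's theorem there is a bijection $\sigma:B\to A$ with $\sigma(x)\in S(x)$; this is Brualdi's exchange bijection [Bru69]. Draw an arc from $\sigma(x)$ to every vertex of $S(x)$.

If $x\in B\cap\operatorname{cl}X$, then $\sigma(x)\in X$. So $\operatorname{cl}X$ is tight for $B$ exactly when $\sigma(x)\in X$ forces $S(x)\subseteq X$, that is, when no arc of $B$ leaves $X$.

We store the digraph on $A$ formed by the arcs of all members. Call $X$ *stable* if no arc leaves it. The closed sets tight for the whole family are the closures of the stable sets. Adding a basis that is not implied adds an arc out of a stable set, and so enlarges the reachability relation. This can happen at most $r(r-1)$ times, which proves the size bound.

For the test, order the strong components $K_1,\ldots,K_c$ so that each $X_j=K_1\cup\cdots\cup K_j$ is stable, and put $X_0=\emptyset$. Let $J_j\subseteq X_j$ be the set of vertices reachable from $K_j$. For $x\in B$, let $j(x)$ be the least $j$ with $x\in\operatorname{cl}X_j$. We claim that $B$ is implied if and only if

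1. for each $j$, exactly $|K_j|$ elements of $B$ have $j(x)=j$, and
2. every $x\in B$ lies in $\operatorname{cl}J_{j(x)}$.

Suppose both conditions hold. A stable set $X$ is a union of strong components, and it contains $J_j$ whenever it contains $K_j$. So $\operatorname{cl}X$ contains at least $|X|$ elements of $B$, and is tight for $B$.

Conversely, suppose $B$ is implied. Each $\operatorname{cl}X_j$ is tight for $B$, which gives the first condition. The sets $J_j$ and $J_j-K_j=J_j\cap X_{j-1}$ are stable. So exactly $|K_j|$ elements of $B$ lie in $\operatorname{cl}J_j$ but not in $\operatorname{cl}(J_j-K_j)$. For each of them, $S(x)$ lies in $X_j$ and meets $K_j$, so $j(x)=j$. By the first condition these are all the elements with $j(x)=j$, which gives the second.

Checking the conditions takes one binary search and one more query for each $x\in B$. □

### 5.2 Fixing Most of the Bases

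The algorithm is given in Figure 2. It uses $L=\ln(4r)$.

```
Exact-Packing(M)
1. Run Random-Packing. Let B_1, ..., B_b be the layers that are bases.
2. Let d = ceiling(sqrt(18bL) + 18L) + 1 and t = dr.
   Start with empty families G_1, ..., G_t.
3. For i = 1 to b:
       if G_t implies B_i, then fix B_i;
       otherwise add B_i to the first family that does not imply it.
4. Let g be the number of bases that were not fixed. Let S be the
   union of these bases and the layers B_{b+1}, ..., B_{b+t}.
5. Find the largest c in {0, ..., d} such that S contains g + c
   disjoint bases, and find those bases.
6. If c < d, output them together with the fixed bases.
   Otherwise start again.
```
*Figure 2: Exact-Packing*

Every member of $\mathcal G_{j+1}$ is implied by $\mathcal G_j$. So a basis implied by $\mathcal G_{j+1}$ is also implied by $\mathcal G_j$. Thus a fixed basis is implied by all $t$ families, and the family in Step 3 can be found by binary search.

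**Lemma 5.4.** *For every integer $0\le c\le d$, we have $P(M)\ge b+c$ if and only if $P(S)\ge g+c$.*

*Proof.* The $b-g$ fixed bases are disjoint from $S$, which gives one direction. For the other, suppose $P(M)\ge b+c$. Let $F$ be closed and let $q=r-\operatorname{rk}F$. By Theorem 1.1, it suffices to show that $|S-F|\ge(g+c)q$. Each of the $g$ unfixed bases has at least $q$ elements outside $F$, and $t\ge cq$.

Suppose $F$ is not tight for some fixed basis. Then each of the $t$ families has a member for which $F$ is not tight. So $|S-F|\ge gq+t$.

Suppose next that some layer after $B_{b+t}$ has an element outside $F$. Each of $B_{b+1},\ldots,B_{b+t}$ spans that element, and so has an element outside $F$. Again $|S-F|\ge gq+t$.

In the remaining case, the elements outside both $F$ and $S$ all lie in fixed bases, exactly $q$ in each. So $|S-F|=|M-F|-(b-g)q\ge(g+c)q$. □

### 5.3 Proof of Theorem 5.1

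If the algorithm stops with $c<d$, then Lemma 5.4, applied to $c$ and $c+1$, gives $P(M)=b+c$. The output is therefore a maximum packing.

By Theorem 3.1, with probability at least $1/2$ we have $k-b\le\sqrt{18kL}$. This implies $\sqrt k\le\sqrt b+\sqrt{18L}$, and hence

$$k-b\le\sqrt{18bL}+18L<d.$$

The algorithm then stops. So the expected number of rounds is at most 2.

In every round $b\le k$, so $d=O(\sqrt k\log r)$. By Lemma 5.3, $g\le tr^2=dr^3$. Step 1 costs $O(m\log r)$ queries. So do the tests against $\mathcal G_t$, because $br\le m$. Each unfixed basis costs a further $O(r^2+r\log r\log t)$ queries.

For Step 5 we use Quanrud's exact algorithm [Qua24, Theorem 3.6]. In a matroid with $m'$ elements and rank $r$, it finds $n$ disjoint bases, or determines that they do not exist, with $O(m'+nr^2\log(nr))$ queries. Here $m'=|S|\le(g+t)r$ and $n\le g+d$. A binary search for $c$ makes $O(\log d)$ calls and costs $O(dr^5\log^2(dr))$ queries. This also covers the cost of the unfixed bases, and gives the first bound of the theorem.

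For the second bound, recall that $kr\le m$. If $k\le r^{10}$, then $\log(kr)=O(\log r)$, and $\sqrt k\,r^5\log^3r\le kr+r^9\log^6r$. If $k>r^{10}$, then $\sqrt k\,r^5\log^3(kr)=O(rk^{0.9}\log^3k)=O(kr)$. □

## 6 Application: Packing Spanning Trees

In a graph, Random-Packing has a familiar description. Give the edges independent uniform weights, remove a minimum spanning forest, and repeat. The strength of an edge, as defined here, is the reciprocal of its ideal load in the sense of Thorup [Tho07].

**Corollary 6.1.** *Let $G$ be a connected loopless multigraph with $n$ vertices, $m$ edges, $k$ disjoint spanning trees and arboricity $a$. With high probability in $n$, at least $k-O(\sqrt{k\log n})$ of its successive random minimum spanning forests are spanning trees, and there are at most $a+O(\sqrt{a\log n}+\log n)$ forests in all. They can be built with $O(m\log n)$ union-find operations.*

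*Proof.* The first two claims are Theorems 3.1 and 3.2. For the last, keep the components of each layer in a union-find structure, so that each query takes two finds. Because the closures are nested, the layers in which a vertex is not isolated form a prefix. Each vertex can therefore store its nodes in an array of length at most its degree, and there are at most $2m$ nodes in all. □

## 7 Conclusion

Once the packing number is large compared with $\log r$, the failure of greedy packing is almost entirely due to the order. In a random order it loses only $O(\sqrt{k\log r})$ bases, which is the size of the fluctuation when $kr$ balls are thrown into $r$ bins.

Two questions remain. A perfect order always exists, since we may list a maximum packing basis by basis, and a random order is nearly perfect. Can a nearly perfect order be found deterministically with $\tilde O(m)$ queries? Also, the exponent 9 in Theorem 5.1 comes from storing up to $r^2$ bases in each family and then solving the remaining problem from scratch. How small can the term that depends on the rank be made?

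## References

[AK25] P. Arkhipov and V. Kolmogorov. Matroid base packings: Improved dynamic matroid density and combinatorics of tree packings. arXiv:2511.13205, 2025.

[Bru69] R. A. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1:161–167, 1969.

[CCV09] G. Călinescu, C. Chekuri, and J. Vondrák. Disjoint bases in a polymatroid. *Random Structures & Algorithms*, 35(4):418–430, 2009.

[CCZ25] K. Chandrasekaran, C. Chekuri, and W. Zhu. Online disjoint spanning trees and polymatroid bases. arXiv:2503.19999, 2025.

[Edm65a] J. Edmonds. Minimum partition of a matroid into independent subsets. *Journal of Research of the National Bureau of Standards*, 69B:67–72, 1965.

[Edm65b] J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *Journal of Research of the National Bureau of Standards*, 69B:73–77, 1965.

[Fuj09] S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*, pages 127–162. Springer, 2009.

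[JS19] S. Janson and G. B. Sorkin. Successive minimum spanning trees. arXiv:1906.01533, 2019.

[Kar98] D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 82:41–81, 1998.

[NI92] H. Nagamochi and T. Ibaraki. Computing edge-connectivity in multigraphs and capacitated graphs. *SIAM Journal on Discrete Mathematics*, 5(1):54–66, 1992.

[Pre26] Exact (min-cost) arborescence packing and tree packing in almost-linear time. Preprint, arXiv:2612.22926, 2026.

[PTW15] Y. Peres, K. Talwar, and U. Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Structures & Algorithms*, 47(4):760–775, 2015.

[Qua24] K. Quanrud. Faster exact and approximation algorithms for packing and covering matroids via push-relabel. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2024. Theorem numbers refer to arXiv:2303.01478.

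[Tho07] M. Thorup. Fully-dynamic min-cut. *Combinatorica*, 27(1):91–127, 2007.
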